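# The Consistency Horizon of Blended Dynamics in Open Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how long an open qubit network with swap couplings can follow its blended dynamics. We fix a time-invariant network of $n\ge2$ qubits on a connected undirected graph, fix an initial state, and let the coupling gain $K$ grow. We prove that either the error is $O(1/K)$ at all times after an initial layer, or it reaches order one at a time of order $K^m$, where $m$ is an integer with $1\le m\le\lfloor n^2/4\rfloor+n-1$. The bound is exact. If many-body operators are allowed, every such $m$ occurs on every connected graph, even when the blended dynamics has no orbital solution. The main step is an optimal lower bound on all nonzero decay rates of the network. We also show that a decaying oscillatory mode has lifetime $O(K^{\lfloor(n+2)^2/8\rfloor})$, and that this is attained for every odd $n\ge5$. Separable networks admit only the finite exponent $m=1$, whereas operators built from three-body terms give $m=n/2$ for even $n\ge4$.

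**Keywords:** Quantum networks, Blended dynamics, Metastability

## 1 Introduction

Dissipation can be used to coordinate the nodes of a quantum network. When neighboring qubits are swapped at random times, the network obeys a Lindblad master equation (Lindblad 1976) in which the swaps play the role of a diffusive coupling. Mazzarella et al. (2015) and Shi et al. (2016) showed that such couplings drive the network to a permutation-invariant state.

Classical networks with strong diffusive couplings are described by their blended dynamics, the average of the node dynamics (Kim et al. 2016, Lee & Shim 2020). Wen et al. (2026) carried this idea over to open qubit networks. For arbitrary Hamiltonians and dissipators, their Theorem 3 shows that the network follows a *blended coherent dynamics* on any finite window $[T_1,T_2]$, with a sufficient gain that grows polynomially in $T_2$. They attribute the finite window to orbital solutions. They also remark that it can be removed when there are none, giving a single stable state as the example.

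This approximation is a strong-damping limit, for which finite-time bounds are known in general (Zanardi & Campos Venuti 2014, Burgarth et al. 2019, Grigoletto et al. 2026). Three lines of work reach longer times. Burgarth et al. (2021) obtain all-time approximations by letting the reduced generator depend on the damping strength. Carlen et al. (2025), following Popkov et al. (2018), prove that boundary-driven systems mix in a time linear in the damping strength, provided that a second-order effective generator is ergodic. Lebreuilly et al. (2021) design strong dissipators that protect a code to any order permitted by the Knill–Laflamme conditions.

These results do not say how late a failure of the blended dynamics can occur. In this paper, we answer that question exactly, with no ergodicity or genericity assumption. The main results are the following.

- Every nonzero decay rate of an $n$-qubit network is at least $cK^{-m_n}$, where $m_n=\lfloor n^2/4\rfloor+n-1$. Consequently, each trajectory follows the blended dynamics either forever or for a time of order $K^m$ with $m\in\{1,\dots,m_n\}$. An eigenvalue count at $K=1$ decides whether all trajectories follow it forever.
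- With many-body operators, every exponent $1,\dots,m_n$ is attained on every connected graph by a network whose blended trajectories all converge. Thus the absence of orbits does not give an infinite horizon, although a unique attracting state does.
- For oscillatory modes the exponent improves to $\lfloor(n+2)^2/8\rfloor$, which is optimal for odd $n\ge5$.
- For separable or unital networks the only finite exponent is $1$. For even $n\ge4$, an explicit three-body network has exponent $n/2$.

Throughout, the network is fixed while $K$ varies. The exponents are sharp, but the constants depend on the network and are not explicit.

Several ingredients are known. Integer time scales come from Kato's reduction process, as in Coderch et al. (1983). The algebraic description of non-decaying modes is in the spirit of Baumgartner & Narnhofer (2008), and our dimension count resembles that of the quantum Wielandt inequality (Sanz et al. 2010). Our examples make the state climb against dissipation, the mechanism behind classical metastability (Freidlin & Wentzell 2012) and the codes of Lebreuilly et al. (2021). To our knowledge, the bounds on the exponents, their sharpness, and the completely positive lower bound behind them (Lemma 2) are new.

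Section 2 collects background and Section 3 defines the model. Section 4 gives the limits on the horizon, Section 5 gives the networks that attain them, and Section 6 concludes. The proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Permutations of Qubits

A permutation $\pi$ of $n$ qubits acts on $\mathcal H=(\mathbb C^2)^{\otimes n}$ by a unitary $U_\pi$. Every subspace invariant under all $U_\pi$ is an orthogonal sum of irreducible ones. The number of summands is its *length*, and strict inclusion strictly increases the length.

By Schur–Weyl duality (Fulton & Harris 1991), $\mathcal H$ contains $n-2k+1$ copies of the irreducible representation of shape $(n-k,k)$, for $0\le k\le n/2$, and nothing else. Its length is therefore
$$\ell=\lfloor(n+2)^2/4\rfloor .$$
Of the summands, $n+1$ are *symmetric lines*, on which every $U_\pi$ is the identity. The other $\lfloor n^2/4\rfloor$ have dimension at least two, except for the single singlet line when $n=2$. We put
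$$m_n=\ell-2=\lfloor n^2/4\rfloor+n-1,\qquad h_n=\lfloor\ell/2\rfloor=\lfloor(n+2)^2/8\rfloor .$$

### 2.2 Matrix Theory Essentials

We use three standard facts in finite dimension.

**(F1)** Let $M(\epsilon)$ be analytic near $0$, and split the space into two complementary spectral subspaces of $M(0)$. There is an analytic $V(\epsilon)=I+O(\epsilon)$ such that $V^{-1}MV$ preserves both subspaces (Kato 1976, Chapter II).

**(F2)** The spectral radius of a positive map on matrices is an eigenvalue with a positive semidefinite eigenvector (Evans & Høegh-Krohn 1978). Apply this to a positive semigroup at a small time. It follows that the largest real part in the spectrum of the generator is itself an eigenvalue with such an eigenvector.

**(F3)** A complex unital algebra has a largest nilpotent ideal, its radical. If the radical is zero, every derivation has the form $[b,\cdot\,]$ with $b$ in the algebra (Pierce 1982).

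### 2.3 Notations

We write $\imath$ for the imaginary unit and set $\hbar=1$. The Frobenius and trace norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$, and $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$. We put $\sigma_+=|1\rangle\langle0|=\sigma_-^\dagger$, and a superscript $(j)$ means action on qubit $j$. A matrix is Hurwitz if all its eigenvalues have negative real part. Positive constants $c,C$ may change from line to line, but never depend on the gain or the horizon.

## 3 Diffusive Quantum Networks and Their Blended Dynamics

We use the model of Wen et al. (2026). There are $n\ge2$ qubits on a connected undirected graph with edge set $\mathbb E$ and weights $a_{jk}>0$. The density operator obeys
$$\frac{d\rho}{dt}=\mathcal L_K\rho,\qquad\mathcal L_K=\mathcal L+K\mathcal S,\tag{1}$$
where
$$\mathcal LX=-\imath[H,X]+\sum_\nu\mathcal D(L_\nu)X,\qquad\mathcal SX=\sum_{\{j,k\}\in\mathbb E}a_{jk}(U_{jk}XU_{jk}-X).$$
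Here $\mathcal D(L)X=LXL^\dagger-\frac12(L^\dagger LX+XL^\dagger L)$, and $U_{jk}$ swaps qubits $j$ and $k$. The Hamiltonian $H$ and the Lindblad operators $L_\nu$ are arbitrary and independent of $t$ and $K$.

The map $\mathcal S$ is self-adjoint and negative semidefinite. The orthogonal projection onto its kernel is $\mathcal PX=\frac1{n!}\sum_\pi U_\pi XU_\pi^\dagger$, and $\mathcal S^+$ denotes its pseudoinverse. In operator form, the blended coherent dynamics is
$$\rho_{\rm b}(t)=e^{t\bar{\mathcal L}}\mathcal P\rho(0),\qquad\bar{\mathcal L}=\mathcal P\mathcal L|_{\operatorname{ran}\mathcal P}.\tag{2}$$
It is *relaxing* if all its trajectories converge to the same state. For $T\ge T_1>0$, let
$$E_K(T)=\sup_{T_1\le t\le T}\|\rho(t)-\rho_{\rm b}(t)\|_{\rm F}.$$

**Definition 1 (Horizon Exponent).** An initial state has horizon exponent $m\in\{1,2,\dots\}\cup\{\infty\}$ if, for every $T_1>0$, there are $c,C,K_0>0$ such that
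$$c\min\Big\{1,\frac T{K^m}\Big\}-\frac CK\ \le\ E_K(T)\ \le\ C\min\Big\{1,\frac T{K^m}\Big\}+\frac CK\tag{3}$$
for all $K\ge K_0$ and $T\ge T_1$. We read $T/K^\infty$ as $0$.

At most one $m$ satisfies (3). If it is finite, then for any fixed and sufficiently small tolerance, the gain threshold for tracking up to time $T$ has exact order $T^{1/m}$ as $T\to\infty$. If $m=\infty$, one gain serves all horizons.

## 4 Limits of Consistency

### 4.1 The Slowest Decay Rates

We begin with a lower bound on every decay rate of the network.

**Theorem 1.** *For every network (1) there is $c>0$ such that the following hold for all $K\ge1$.*

*(i) The eigenvalues of $\mathcal L_K$ on the imaginary axis, with their multiplicities, depend neither on $K$ nor on the connected weighted graph.*

*(ii) Every eigenvalue $\lambda$ off the imaginary axis satisfies $\operatorname{Re}\lambda\le-cK^{-m_n}$.*

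*(iii) With at most one exception, counted with multiplicity, these eigenvalues satisfy $\operatorname{Re}\lambda\le-cK^{-h_n}$. The exception is real.*

Appendix A contains the proof. Its idea is that the swaps turn the asymmetric part of the dynamics into a weak noise. Each use of this noise costs a factor $1/K$ in probability. Until the reachable subspace stops growing, each use also adds an irreducible summand to it. The exponent is therefore controlled by the length $\ell$, which is much smaller than the dimension $2^n$.

### 4.2 A Dichotomy for the Horizon

**Theorem 2.** *For every network (1), every initial state has a horizon exponent, and*
$$m\in\{1,\dots,m_n\}\cup\{\infty\}.$$
*All initial states have $m=\infty$ if and only if $\bar{\mathcal L}$ and $\mathcal L+\mathcal S$ have the same number of eigenvalues on the imaginary axis, counted with multiplicity. This holds in particular when (2) is relaxing.*

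The proof is given in Appendix B. Theorem 2 shows that a trajectory which follows (2) for a time much longer than $K^{m_n}$ follows it forever. Equivalently, the gain threshold is either bounded in $T$ or grows at least like $T^{1/m_n}$, and it never grows faster than $T$. By Theorem 1(i), changing the graph cannot restore an infinite horizon for all initial states.

### 4.3 Separable and Unital Networks

We call a network *separable* if $H$ is a sum of one-qubit terms and each $L_\nu$ acts on one qubit. We call it *unital* if $\mathcal L(I)=0$.

**Theorem 3.** *In a separable or unital network, every horizon exponent is $1$ or $\infty$. In a separable network with at least one non-normal $L_\nu$, every horizon exponent is $\infty$.*

The proof is given in Appendix C. For these networks, a gain linear in $T$ is necessary whenever a bounded gain does not suffice.

## 5 Emergence of Long-lived Behaviors

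### 5.1 False Equilibria

The next theorem shows that the range in Theorem 2 cannot be reduced for any $n$ or any graph.

**Theorem 4.** *Fix a connected weighted graph on $n\ge2$ nodes and an integer $1\le m\le m_n$. There are operators $H$ and $L_\nu$ such that $\bar{\mathcal L}$ has real spectrum and $|0\cdots0\rangle$ is an equilibrium of (2) with horizon exponent $m$. When $m=m_n$, for every $K\ge1$ all trajectories of (1) converge to one pure state orthogonal to $|0\cdots0\rangle$, and the exponent in Theorem 1(ii) is attained.*

The construction is in Appendix D. Since the spectrum of $\bar{\mathcal L}$ is real, every blended trajectory converges, so the failure is not caused by orbits. For $n=2,3,4,5$, a false equilibrium can last for times of order $K^2,K^4,K^7,K^{10}$.

**Example 1.** For two qubits, let
$$w_0=|00\rangle,\quad w_1=\frac{|10\rangle-|01\rangle}{\sqrt2},\quad w_2=|11\rangle,\quad\beta=\frac{|10\rangle+|01\rangle}{\sqrt2},$$
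and take
$$H=\sigma_x^{(1)}-\sigma_x^{(2)},\quad L_1=w_0w_1^\dagger,\quad L_2=\beta w_2^\dagger,\quad L_3=-2w_0w_0^\dagger-w_1w_1^\dagger .$$
This is the construction of Appendix D with $m=m_2=2$. The blended dynamics started at $|00\rangle$ never moves. The network stays near $|00\rangle$ for a time of order $K^2$ and then converges to the Bell state $\beta$. $\square$

### 5.2 A Three-body Network

For large $n$, the operators in Theorem 4 act on many qubits at once. Unbounded exponents also arise without such operators. Let
$$J_\pm=\sum_j\sigma_\pm^{(j)},\qquad M=\sum_j\sigma_+^{(j)}\sigma_-^{(j)}-\frac n2I,\qquad R=J_-J_+\big(\sigma_+^{(1)}-\sigma_+^{(2)}\big).$$

**Theorem 5.** *Let $n\ge4$ be even. On any connected weighted graph, take*
$$H=R+R^\dagger,\qquad L_1=M,\qquad L_2=\sigma_-^{(1)}M,\qquad L_3=\sigma_+^{(1)}J_- .$$
*Then $|0\cdots0\rangle$ is an equilibrium of (2) with horizon exponent $n/2$.*

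The proof is given in Appendix E. Here $H$ is a sum of terms on at most three qubits, and each $L_\nu$ is a sum of terms on at most two.

### 5.3 Long-lived Orbits

**Theorem 6.** *Fix a connected weighted graph on $n\ge5$ nodes, and let $p=\binom{\lceil n/2\rceil+1}2$. There are a network and an initial state with horizon exponent $p$ whose blended trajectory is periodic and nonconstant. For large $K$, the generator $\mathcal L_K$ has a non-real eigenvalue with decay rate of exact order $K^{-p}$.*

The proof is given in Appendix F. For odd $n$ we have $p=h_n$, so Theorem 1(iii) is sharp. For even $n$, both $p$ and $h_n$ equal $n^2/8+O(n)$.

## 6 Conclusion

We have found all possible horizons of the blended coherent dynamics for a fixed qubit network. A finite horizon is of order $K^m$ with $m$ an integer, and the largest possible $m$ is $\lfloor n^2/4\rfloor+n-1$.

Two questions remain for future work. The first is whether few-body networks can have exponents that grow faster than linearly in $n$. The second is the exact maximal exponent of oscillatory modes for even $n$ and for $n=3$.

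# Appendix

Appendices A and B use only that $U_\pi$ is a unitary representation of length $\ell\ge3$. They hold for any such representation, with $m_n$ and $h_n$ replaced by $\ell-2$ and $h=\lfloor\ell/2\rfloor$. We write
$$\mathcal LX=GX+XG^\dagger+\sum_\nu L_\nu XL_\nu^\dagger,\qquad G=-\imath H-\tfrac12\sum_\nu L_\nu^\dagger L_\nu .$$

## A Proof of Theorem 1

### A.1 A Lower Bound on the Unit-time Evolution

In this subsection $G$ and $L_\nu$ may be arbitrary, so the trace need not be preserved. Put
$$\bar G=\mathcal PG,\qquad\Delta=G-\bar G,\qquad\partial B=[\bar G,B].$$
Let $\mathcal B_j$ be the span of all products of factors $U_\pi$, $\partial^kL_\nu$ and $\partial^k\Delta$, with $k\ge0$, that contain at most $j$ factors of the last kind. Then $\mathcal B=\bigcup_j\mathcal B_j$ is a unital algebra, and $\partial$ preserves each $\mathcal B_j$. Given a basis $(B_\alpha)$ of $\mathcal B_j$, let $\Psi_j$ be the completely positive map with Kraus operators $B_\alpha e^{\bar G}$.

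The first lemma is a known description of supports (see Fagnola & Rebolledo 2015).

**Lemma 1.** *Let $\mathcal MZ=FZ+ZF^\dagger+\sum_\alpha A_\alpha ZA_\alpha^\dagger$. Let $\mathcal C$ be the smallest unital algebra that contains the $A_\alpha$ and is stable under $[F,\cdot\,]$. For $Z\ge0$, the range of $e^{\mathcal M}Z$ is $e^F\mathcal C\operatorname{ran}Z$.*

*Proof.* Put $A_\alpha(t)=e^{-tF}A_\alpha e^{tF}$. The Dyson series of $e^{\mathcal M}$ has Kraus operators $e^FA_{\alpha_k}(t_k)\cdots A_{\alpha_1}(t_1)$ with $0\le t_1\le\dots\le t_k\le1$. A vector lies in the kernel of $e^{\mathcal M}Z$ exactly when it is orthogonal to the images of $\operatorname{ran}Z$ under all of them. By analyticity, the times may then range over all reals. The resulting products span $e^F\mathcal C$. $\square$

**Lemma 2.** *For each $j$ and each basis of $\mathcal B_j$ there is $c>0$ such that $e^{\mathcal L_K}-cK^{-j}\Psi_j$ is completely positive for all $K\ge1$.*

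*Proof. Step 1: lifting.* Regard $\mathcal B$ as a Hilbert space, and write $\hat B$ for left multiplication by $B$. Let $\hat{\mathcal L}_K$, $\hat{\mathcal S}$ and $\hat{\mathcal P}$ be built as before from $\hat U_\pi$, $\hat L_\nu$ and $\widetilde G=\partial+\hat\Delta$. Note that $\partial$ commutes with every $\hat U_\pi$ and that $\hat{\mathcal P}\hat\Delta=0$. Put $Z_K=e^{\hat{\mathcal L}_K}(|I\rangle\langle I|)$.

Let $\Theta$ be the linear map sending $|B\rangle\langle B'|$ to $X\mapsto BXB'^\dagger$. It sends positive operators to completely positive maps. Since $\widetilde GB=GB-B\bar G$, the two families
$$\Theta\big(e^{t\hat{\mathcal L}_K}|I\rangle\langle I|\big)\quad\text{and}\quad X\mapsto e^{t\mathcal L_K}\big(e^{-t\bar G}Xe^{-t\bar G^\dagger}\big)$$
solve the same initial value problem. Hence $e^{\mathcal L_K}X=\Theta(Z_K)(e^{\bar G}Xe^{\bar G^\dagger})$.

Let $\mathcal N_0=\mathcal B_0$ and $\mathcal N_j=\mathcal B_j\ominus\mathcal B_{j-1}$, and let $D$ act as $K^{j/2}$ on $\mathcal N_j$. It suffices to prove
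$$DZ_KD\ge cI\qquad\text{for all }K\ge1.\tag{4}$$
Indeed, (4) shows that $Z_K$ dominates $cK^{-j}$ times the projection onto $\mathcal B_j$.

*Step 2: bounded $K$.* Apply Lemma 1 to $\hat{\mathcal L}_K$. The algebra $\mathcal C$ contains the $\hat L_\nu$ and, by connectedness, all $\hat U_\pi$. It contains the average of $[\widetilde G,\hat U_\pi]\hat U_\pi^{-1}$ over $\pi$, which is $\hat\Delta$. It is therefore stable under $[\partial,\cdot\,]$, and so contains $\hat B$ for every $B\in\mathcal B$. Thus $Z_K>0$, and continuity gives (4) on bounded intervals of $K$.

*Step 3: the limit $K\to\infty$.* With respect to the spaces $\mathcal N_j$, the $\hat U_\pi$ are block diagonal. The operators $\partial$ and $\hat L_\nu$ do not raise $j$, and $\hat\Delta$ raises it by at most one. Let $\partial^0$ and $L_\nu^0$ be the diagonal parts of the former, and let $\Delta_\uparrow$ be the raising part of $\hat\Delta$. Taking blocks commutes with $\hat{\mathcal P}$, so $\hat{\mathcal P}\Delta_\uparrow=0$.

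After the change of variable $Z\mapsto DZD$, which fixes $|I\rangle\langle I|$, the generator becomes
$$K\hat{\mathcal S}+K^{1/2}\mathcal M_1+\mathcal M_0+O(K^{-1/2}).$$
Here $\mathcal M_1Z=\Delta_\uparrow Z+Z\Delta_\uparrow^\dagger$, and $\mathcal M_0$ is built from the diagonal parts of $\widetilde G$ and $\hat L_\nu$. We have $\hat{\mathcal P}\mathcal M_1\hat{\mathcal P}=0$. Divide by $K$, apply (F1) with parameter $K^{-1/2}$, and match terms up to second order. This gives
$$DZ_KD\to Z_\infty=e^{\mathcal M}\hat{\mathcal P}(|I\rangle\langle I|),\qquad\mathcal M=\hat{\mathcal P}(\mathcal M_0-\mathcal M_1\hat{\mathcal S}^+\mathcal M_1)\hat{\mathcal P}.$$

Put $Y=-\hat{\mathcal S}^+\Delta_\uparrow$ and $Y_e=Y-\hat U_eY\hat U_e$ for each edge $e$, so that $\Delta_\uparrow=\sum_ea_eY_e$. For $Z\in\operatorname{ran}\hat{\mathcal P}$ we have $-\hat{\mathcal S}^+\mathcal M_1Z=YZ+ZY^\dagger$. Since $\hat{\mathcal P}$ is unchanged by conjugation with $\hat U_e$, we also have
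$$\hat{\mathcal P}(Y_eZY^\dagger+YZY_e^\dagger)=\hat{\mathcal P}(Y_eZY_e^\dagger).$$
Therefore, with $F=\partial^0+\hat{\mathcal P}(\Delta_\uparrow Y)$,
$$\mathcal MZ=FZ+ZF^\dagger+\sum_\nu\hat{\mathcal P}(L_\nu^0ZL_\nu^{0\dagger})+\sum_ea_e\hat{\mathcal P}(Y_eZY_e^\dagger).$$
On invariant $Z$ this has the form in Lemma 1. The $A_\alpha$ are positive multiples of all permutation conjugates of the $L_\nu^0$ and $Y_e$.

*Step 4: the limit has full rank.* The corresponding algebra $\mathcal C$ is stable under permutation conjugation and contains $\Delta_\uparrow$. It contains $Y$, because $\hat{\mathcal S}^+$ is a polynomial in $\hat{\mathcal S}$. Hence $F-\partial^0\in\mathcal C$, and $\mathcal C$ is stable under $[\partial^0,\cdot\,]$.

The range of $\hat{\mathcal P}(|I\rangle\langle I|)$ is $\operatorname{span}\{U_\pi\}$, which $\partial^0$ annihilates. So $\mathcal V=\mathcal C\operatorname{span}\{U_\pi\}$ contains $I$ and is invariant under $\hat U_\pi$, $L_\nu^0$, $\partial^0$ and $\Delta_\uparrow$.

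By the Leibniz rule, $\mathcal B_j$ is spanned by words in $\hat U_\pi,\hat L_\nu,\partial,\hat\Delta$ applied to $I$, with at most $j$ letters $\hat\Delta$. If a word has fewer than $j$ such letters, its $\mathcal N_j$-component is zero. Otherwise that component is the same word in $\hat U_\pi,L_\nu^0,\partial^0,\Delta_\uparrow$ applied to $I$. Thus $\mathcal V$ contains every $\mathcal N_j$, and Lemma 1 gives $Z_\infty>0$. Together with Step 2, this proves (4). $\square$

### A.2 Reduction to Irreducible Pieces

Choose a maximal chain $0=V_0\subset V_1\subset\dots\subset V_q=\mathcal H$ of subspaces invariant under $G$, all $L_\nu$ and all $U_\pi$. Let $W_i=V_i\ominus V_{i-1}$, with projection $\Pi_i$ and length $\ell_i$, so that $\sum_i\ell_i=\ell$.

The operators $G$ and $L_\nu$ are block triangular, and the $U_\pi$ are block diagonal. Replacing $G$ and $L_\nu$ by their diagonal parts therefore preserves the spectrum of $\mathcal L_K$, with multiplicities. The new generator is a direct sum of blocks $\mathcal L^{ik}$, acting on the maps $W_k\to W_i$. In terms of the original operators,
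$$\operatorname{tr}\mathcal L^{ii}X=-\operatorname{tr}\Gamma_iX,\qquad\Gamma_i=\sum_\nu\Pi_iL_\nu^\dagger(I-\Pi_i)L_\nu\Pi_i\ge0,\qquad\Gamma_1=0 .$$
For the rest of Appendix A, all objects refer to the diagonal system. In particular, $\Phi=e^{\mathcal L_K}$ is completely positive and does not increase the trace.

By maximality, $W_i$ is irreducible under $G$, $L_\nu$ and $U_\pi$. The radical $\mathcal R$ of $\mathcal B$ is preserved by the automorphisms $e^{t\partial}$. Hence $\mathcal RW_i$ is invariant under $\mathcal B$ and $\bar G$, and so under $G$. It is a proper subspace of $W_i$ by nilpotence, and is therefore zero. Thus $\mathcal R=0$.

By (F3), $\bar G=b+z$, where $b\in\mathcal B$ and $z$ commutes with $\mathcal B$. The operator $z$ is block diagonal and commutes with $G=\Delta+b+z$. By Schur's lemma it is a scalar $z_i$ on each $W_i$. As $G-z\in\mathcal B$, each $W_i$ is a simple $\mathcal B$-module. None of these objects involves $K$ or the graph.

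For $v\ne0$, the subspaces $\mathcal B_jv$ are nested and permutation invariant. If two consecutive ones agree, they equal $\mathcal Bv$. Hence
$$\mathcal B_jv=\mathcal Bv\quad\text{or}\quad\operatorname{length}(\mathcal B_jv)\ge j+1.\tag{5}$$

### A.3 The Spectrum of Each Block

By Lemma 2, choose $\delta=cK^{-h}$ so that $\Phi-\delta\Psi_h$ is completely positive.

**(a) The leading eigenvalue of $\mathcal L^{ii}$.** By (F2), there is an eigenvalue $-\gamma_i\in\mathbb R$ of largest real part, with a density operator $\theta_i$ as eigenvector. Taking traces gives $\gamma_i=\operatorname{tr}\Gamma_i\theta_i\ge0$. In particular, $\gamma_i=0$ if $\Gamma_i=0$.

By (5), $\Psi_{\ell_i-1}(uu^\dagger)$ has range $W_i$ for every unit vector $u\in W_i$. Compactness and Lemma 2 give
$$\theta_i\ge e^{-\gamma_i}\theta_i=\Phi(\theta_i)\ge cK^{-(\ell_i-1)}\Pi_i .$$
Therefore
$$\gamma_i\ge cK^{-(\ell_i-1)}\qquad\text{if }\Gamma_i\ne0.\tag{6}$$

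**(b) The other eigenvalues of $\mathcal L^{ii}$.** On operators on $W_i$, define
$$\Phi'X=\Phi X+\operatorname{tr}(X-\Phi X)\,\theta_i .$$
This map preserves the trace, and $\Phi'-\delta\Psi_h$ is positive. The maps $\Phi$ and $\Phi'$ agree modulo their common eigenvector $\theta_i$. So the remaining eigenvalues of $\Phi$ on this block are those of $\Phi'$ on traceless operators.

Let $u,v\in W_i$ be unit vectors. By (5), each of the ranges of $\Psi_h(uu^\dagger)$ and $\Psi_h(vv^\dagger)$ equals $W_i$ or has length greater than $\ell/2$. They are therefore not orthogonal, and
$$\|\Psi_h(uu^\dagger-vv^\dagger)\|_1<\operatorname{tr}\Psi_h(uu^\dagger+vv^\dagger).$$
The margin is uniform by compactness. The non-strict inequality holds for $\Phi'-\delta\Psi_h$, so $\|\Phi'(uu^\dagger-vv^\dagger)\|_1\le2-c\delta$. Every traceless Hermitian operator of trace norm $2$ is a convex combination of such differences. Hence the remaining eigenvalues of $\mathcal L^{ii}$ have real part at most $-cK^{-h}$.

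**(c) Isomorphic modules, $i\ne k$.** Let $J:W_i\to W_k$ be an isomorphism of $\mathcal B$-modules, and put $\zeta=z_k-z_i$. Then $J$ intertwines the $L_\nu$ and the $U_\pi$, and $GJ=J(G+\zeta)$. The substitutions $X\mapsto XJ^\dagger$ and $X\mapsto JXJ^\dagger$ show that $\mathcal L^{ik}$ is similar to $\mathcal L^{ii}+\bar\zeta$, and that $\mathcal L^{kk}$ is similar to $\mathcal L^{ii}+2\operatorname{Re}\zeta$.

The real parts of the eigenvalues of $\mathcal L^{ik}$ are thus the averages of the corresponding ones for $\mathcal L^{ii}$ and $\mathcal L^{kk}$. By (b), all but the leading one are at most $-cK^{-h}$. If $\Gamma_i=\Gamma_k=0$, the leading eigenvalue is $\bar\zeta$ and lies on the imaginary axis. Otherwise its real part is at most $-cK^{-h}$ by (6), because $\ell_i=\ell_k\le h$.

**(d) Non-isomorphic modules.** Take unit vectors $u\in W_i$ and $v\in W_k$, and put $u'=e^{\bar G}u$ and $v'=e^{\bar G}v$. The modules are simple and non-isomorphic, so $\mathcal B(u'+v')=W_i\oplus W_k$. By (5), $\mathcal B_h(u'+v')$ has length greater than $\min\{\ell_i,\ell_k\}$. One of $\Pi_i,\Pi_k$ is therefore not injective on it. So some $B\in\mathcal B_h$ annihilates exactly one of $u'$ and $v'$.

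By the polar decomposition, there is a unitary $O$ with
$$\|\Psi_h(uv^\dagger)\|_1=\tfrac12\sum_\alpha\big(\|B_\alpha u'\|^2+\|B_\alpha v'\|^2-\|OB_\alpha u'-B_\alpha v'\|^2\big).$$
The last terms cannot all vanish, since that would give $OBu'=Bv'$. Hence
$$\|\Psi_h(uv^\dagger)\|_1<\tfrac12\operatorname{tr}\Psi_h(uu^\dagger+vv^\dagger),$$
again with a uniform margin. The same computation gives the non-strict inequality for $\Phi-\delta\Psi_h$. Adding the two and using the singular value decomposition, we obtain
$$\|\Phi X\|_1\le(1-cK^{-h})\|X\|_1\qquad\text{for all }X:W_k\to W_i.\tag{7}$$

The eigenvalues on the imaginary axis are the zeros in (a) and the imaginary numbers $\bar\zeta$ identified in (c). This proves (i). All other eigenvalues have real part at most $-cK^{-h}$, except possibly $-\gamma_i$ with $\Gamma_i\ne0$ and $\ell_i>h+1$. At most one piece is that long, which proves (iii). Finally, $\Gamma_i\ne0$ forces $i\ne1$ and hence $\ell_i\le\ell-1$. Now (6) and $h\le\ell-2$ prove (ii). $\square$

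## B Proof of Theorem 2

We use the following form of Kato's reduction process.

**Lemma 3.** *Let $M(\epsilon)$ be analytic near $0$, with $e^{tM(\epsilon)}$ bounded uniformly in $t\ge0$ and small $\epsilon>0$. After an analytic similarity $I+O(\epsilon)$, it is a direct sum, over fixed subspaces, of blocks*
$$M_k(\epsilon)=\imath\omega_k(\epsilon)I+\epsilon^{r_k}Q_k(\epsilon).$$
*Here $\omega_k$ is real and analytic. Either $r_k\ge0$ is an integer and $Q_k$ is analytic with $Q_k(0)$ Hurwitz, or $r_k=\infty$ and the last term is absent.*

*Proof.* We use induction on the dimension $d$. For real $\epsilon$, put $\omega(\epsilon)=\operatorname{Im}\operatorname{tr}M(\epsilon)/d$. If $M=\imath\omega I$, we are done. Otherwise write $M=\imath\omega I+\epsilon^rQ$ with $Q(0)\ne0$. The family $Q$ satisfies the same hypothesis, so $e^{tQ(0)}$ is bounded.

If $Q(0)$ has a single eigenvalue, that eigenvalue is real because the trace is real. It is negative, since $e^{tQ(0)}$ is bounded and $Q(0)\ne0$. If $Q(0)$ has several eigenvalues, split $Q$ by (F1) and apply the induction hypothesis. $\square$

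Put $\epsilon=1/K$ and apply (F1) to $\mathcal S+\epsilon\mathcal L$. This splits $\mathcal L_K$ into a block whose semigroup is $O(e^{-cKt})$ and an analytic block $M(\epsilon)$ on $\operatorname{ran}\mathcal P$ with $M(0)=\bar{\mathcal L}$. Quantum channels are uniformly bounded, so Lemma 3 applies to $M$. Decompose $\mathcal P\rho(0)=\sum_kx_k$ along its blocks. Uniformly in $t\ge T_1$,
$$\rho(t)-\rho_{\rm b}(t)=\sum_k\big(e^{tM_k(\epsilon)}-e^{tM_k(0)}\big)x_k+O(\epsilon).\tag{8}$$
The subspaces are fixed, so the norm of the sum is comparable to the largest norm of a term. There are three kinds of terms.

- If $r_k=0$, the block is Hurwitz. Duhamel's formula bounds the term by $C\epsilon te^{-ct}=O(\epsilon)$.
- If $r_k=\infty$, then $\imath\omega_k(\epsilon)$ is an eigenvalue of $\mathcal L_K$. It is constant by Theorem 1(i), and the term vanishes.
- If $1\le r_k<\infty$, the block has decay rates of exact order $\epsilon^{r_k}$. Theorem 1(ii) gives $r_k\le m_n$.

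In the last case $M_k(0)$ is an imaginary scalar, and
$$M_k(\epsilon)-M_k(0)=\epsilon^{\mu_k}C_k(\epsilon),\qquad1\le\mu_k\le r_k .$$
The matrix $C_k(0)$ is a nonzero imaginary scalar or is Hurwitz, so it is invertible. With $\tau=t\epsilon^{\mu_k}$, the term has norm $\|(e^{\tau C_k(\epsilon)}-I)x_k\|_{\rm F}$. This is at most $C\min\{1,\tau\}\|x_k\|_{\rm F}$. It is at least $c\tau\|x_k\|_{\rm F}$ for $\tau\le\tau_0$, where $\tau_0>0$ is a constant.

Let $m$ be the least $\mu_k$ among blocks of the last kind with $x_k\ne0$, and let $m=\infty$ if there are none. The upper bound in (3) follows from (8). For finite $m$, the lower bound follows by taking $t=\min\{T,\tau_0K^m\}$.

Density operators span all operators. So all initial states have $m=\infty$ exactly when no block has $1\le r_k<\infty$. The imaginary-axis eigenvalues of $\bar{\mathcal L}$ come from the blocks with $r_k\ge1$. For large $K$, those of $\mathcal L_K$ come from the blocks with $r_k=\infty$. Theorem 1(i) now gives the stated criterion. If (2) is relaxing, the first count is one. The second is at least one and at most the first, so they agree. $\square$

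## C Proof of Theorem 3

Expanding the commutators gives, for any Lindblad generator,
$$\operatorname{Re}\langle X,\mathcal LX\rangle=-\tfrac12\sum_\nu\|[L_\nu,X]\|_{\rm F}^2+\tfrac12\operatorname{tr}\big(X^\dagger X\,\mathcal L(I)\big).\tag{9}$$

Let the network be unital, so that $\mathcal L+\mathcal L^*\le0$. Suppose that a block in Appendix B has $2\le r_k<\infty$. Then $\mathcal L_K$ has unit eigenvectors $X_K$ with eigenvalues $\lambda_K\to\imath\omega$ and $0<-\operatorname{Re}\lambda_K=O(K^{-2})$. From $-K\langle X_K,\mathcal SX_K\rangle\le-\operatorname{Re}\lambda_K$ we get $\|\mathcal SX_K\|_{\rm F}^2=O(K^{-3})$. In particular, $K\mathcal SX_K\to0$.

A limit point $X$ of the $X_K$ therefore satisfies $\mathcal SX=0$ and $\mathcal LX=\imath\omega X$. Thus $\mathcal L_KX=\imath\omega X$ for every $K$. Since $\mathcal L_K+\mathcal L_K^*\le0$, also $\mathcal L_K^*X=-\imath\omega X$. As $\lambda_K\ne\imath\omega$, every $X_K$ is orthogonal to $X$, a contradiction. Hence $m\in\{1,\infty\}$.

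Now let the network be separable. If all $L_\nu$ are normal, it is unital. Otherwise, let $\Lambda$ be the average of the $n$ one-qubit generators, and apply (9) to $\Lambda$ and a nonzero traceless Hermitian $2\times2$ matrix $X$. The last term vanishes because $X^2$ is scalar. The first is negative because a non-normal matrix cannot commute with $X$. So $\Lambda$ is relaxing. Since $e^{t\bar{\mathcal L}}$ is the restriction of $(e^{t\Lambda})^{\otimes n}$, the dynamics (2) is relaxing, and Theorem 2 gives $m=\infty$. $\square$

## D Proof of Theorem 4

### D.1 Ladders

Let $N$ be a permutation-invariant Hermitian operator with eigenvalues in $\{0,1,2,\dots\}$. Call its eigenspaces $\mathcal H_a$ *levels*. Suppose that $\mathcal H_0$ is spanned by a unit vector $w_0$, and put $\rho_0=w_0w_0^\dagger$. A network is a *ladder of height $m$* if the following hold.

1. $H=R+R^\dagger$, where $R$ raises the level by one and $\mathcal PR=0$.
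2. Each $L_\nu$ either preserves the level or lowers it by one, and one of them is $N-mI$.
3. The operator $\Omega=\mathcal P\big(\sum_{\text{lowering}}L_\nu^\dagger L_\nu\big)$ is positive definite on $\mathcal H_a$ for $1\le a<m$.

A *trap* is a permutation-invariant subspace $\mathcal T\subset\mathcal H_m$ annihilated by $H$ and all $L_\nu$. It is *reachable* if some product of operators $U_\pi$, $L_\nu$ and exactly $m$ factors $R$ sends $w_0$ to a vector not orthogonal to $\mathcal T$.

**Lemma 4.** *In a ladder of height $m$, the state $\rho_0$ is an equilibrium of (2), and the following hold.*

*(a) There is an operator $X_K=\rho_0+O(1/K)$ with $\mathcal L_KX_K=O(K^{-m})$. This remains true if we add to $\mathcal L$ a map $\mathcal EX=\alpha AX+\alpha'XA$, where $\alpha,\alpha'\in\mathbb C$, $A$ is supported on level $m-1$, and $\mathcal PA=0$.*

*(b) If the ladder has a reachable trap, then $\rho_0$ has horizon exponent $m$.*

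*Proof.* We have $\mathcal PH=0$ and $\mathcal D(L_\nu)\rho_0=0$, so $\bar{\mathcal L}\rho_0=0$.

(a) We use a filtration like that of Lebreuilly et al. (2021). Let $\mathcal F_k$ be spanned by the maps $\mathcal H_{a'}\to\mathcal H_a$ with $a+a'\le k$. The dissipators, $\mathcal P$ and $\mathcal S^+$ preserve $\mathcal F_k$, and $\mathcal L\mathcal F_k\subset\mathcal F_{k+1}$.

We claim that for $j<m$ the kernel of $\bar{\mathcal L}$ on $\mathcal P\mathcal F_{2j}$ is $\mathbb C\rho_0$. The map $\bar{\mathcal L}$ preserves $a-a'$. The dissipator of $N-mI$ acts as $-(a-a')^2/2$, and the other terms generate a bounded semigroup. So a kernel element has only blocks with $a=a'$. Suppose that its highest nonzero block is at a level $1\le a<m$. That block is annihilated by the part of $\bar{\mathcal L}$ acting within level $a$. By condition 3, this part generates a positive semigroup with exponentially decaying trace, so it is injective. This contradiction proves the claim. Counting dimensions, $\bar{\mathcal L}$ maps $\mathcal P\mathcal F_{2j}$ onto its traceless subspace.

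Start with $\xi_0=\rho_0$. Given $\xi_j\in\mathcal F_{2j}$ with $\mathcal P\mathcal L\xi_j=0$, put $\upsilon=-\mathcal S^+\mathcal L\xi_j\in\mathcal F_{2j+1}$. If $j+1=m$, set $\xi_m=\upsilon$ and stop. Otherwise $\mathcal P\mathcal L\upsilon$ is a traceless element of $\mathcal P\mathcal F_{2j+2}$. Choose $\upsilon'$ in that space with $\bar{\mathcal L}\upsilon'=-\mathcal P\mathcal L\upsilon$, and set $\xi_{j+1}=\upsilon+\upsilon'$.

In both cases $\mathcal S\xi_{j+1}+\mathcal L\xi_j=0$. Hence $X_K=\sum_{j=0}^mK^{-j}\xi_j$ satisfies $\mathcal L_KX_K=K^{-m}\mathcal L\xi_m$. The map $\mathcal E$ preserves each $\mathcal F_k$, satisfies $\mathcal P\mathcal E\mathcal P=0$, and has traceless values on $\mathcal F_{2m-3}$. So the same recursion works for $\mathcal L+\mathcal E$.

(b) Let $\rho(0)=\rho_0$. Part (a) gives $\|\rho(t)-\rho_0\|_{\rm F}\le C/K+Ct/K^m$, so the exponent is at least $m$.

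Let $\Pi$ project onto $\mathcal T$, and put $\Pi^\perp=I-\Pi$ and $\Phi=e^{\mathcal L_K}$. States supported in $\mathcal T$ stay there, so the positive operator $\Phi^*(\Pi^\perp)$ vanishes on $\mathcal T$. Therefore
$$\Phi^*(\Pi)-\Pi=\Pi^\perp\Phi^*(\Pi)\Pi^\perp .$$

In the product that reaches the trap, replace each $R$ by $\Delta$, and call the result $B\in\mathcal B_m$. The operator $\Delta+\imath R$ does not raise the level, so $\Pi Bw_0\ne0$. Moreover, $\bar G$ preserves levels, so $e^{\bar G}w_0$ is a nonzero multiple of $w_0$. Lemma 2, for a basis containing $B$, gives
$$\Phi^*(\Pi)-\Pi\ge cK^{-m}\,\Pi^\perp e^{\bar G^\dagger}B^\dagger\Pi Be^{\bar G}\Pi^\perp .$$
The fixed operator on the right has positive expectation in $\rho_0$. So there is $\eta>0$, independent of $K$, such that
$$\operatorname{tr}\Pi\rho(t+1)-\operatorname{tr}\Pi\rho(t)\ge cK^{-m}\qquad\text{whenever }\|\rho(t)-\rho_0\|_{\rm F}\le\eta .$$
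Since $\operatorname{tr}\Pi\rho\le1$, the error exceeds $\eta$ at some time in $[T_1,T_1+CK^m]$. Thus the exponent is at most $m$. $\square$

### D.2 The Construction

Decompose $\mathcal H$ into $\ell$ orthogonal irreducible summands, one of which is spanned by $w_0=|0\cdots0\rangle$. Set aside another symmetric line $\mathbb C\beta$, with $\|\beta\|=1$. There remain $n$ symmetric lines and $\lfloor n^2/4\rfloor\ge n-1$ other summands. We can therefore order them as $\mathcal K_0=\mathbb Cw_0,\mathcal K_1,\dots,\mathcal K_{m_n}$, with no two symmetric lines adjacent. Choose unit vectors $w_a\in\mathcal K_a$.

By Schur's lemma, not every map $\mathcal K_a\to\mathcal K_{a+1}$ commutes with the permutations. So there is a nonzero such map $R_a$ with $\mathcal PR_a=0$. Let $N=a$ on $\mathcal K_a$ for $a<m$, and let $N=m$ on the rest of $\mathcal H$. Take $H=R+R^\dagger$ with $R=\sum_{a<m}R_a$, and take the Lindblad operators
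$$N-mI,\qquad w_{a-1}w_a^\dagger\quad(1\le a<m),\qquad\beta w_m^\dagger .\tag{10}$$

This is a ladder of height $m$, since $\Omega=I/\dim\mathcal K_a$ on $\mathcal K_a$ for $1\le a<m$. The line $\mathbb C\beta$ is a trap. By irreducibility, any nonzero vector in $\mathcal K_a$ can be permuted out of the kernel of $R_a$, or out of the kernel of $\beta w_m^\dagger$ when $a=m$. So the trap is reachable, and Lemma 4 gives the exponent $m$.

The operators $\bar G$ and $N$ are real scalars on each summand. In the order $\mathbb C\beta,\mathcal K_0,\mathcal K_1,\dots$, the other operators in (10) and all their permutation conjugates are strictly triangular. Hence $\bar{\mathcal L}$ is the restriction of a triangular map with real diagonal, and its spectrum is real.

Finally, let $m=m_n$ and compress the operators to $\beta^\perp$. A subspace invariant under $N$ and the $U_\pi$ is a sum of some of the $\mathcal K_a$, and $G$ links adjacent ones in both directions. So $\beta^\perp$ is a single piece in the sense of Appendix A.2, with $\Gamma\ne0$. By (6) its population tends to zero, and $\rho(t)\to\beta\beta^\dagger$. By Appendix B, some block has $m_n=\mu_k\le r_k\le m_n$. Its decay rates have exact order $K^{-m_n}$. $\square$

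## E Proof of Theorem 5

Put $m=n/2$ and $N=M+mI$. Conditions 1 and 2 are immediate. On level $a$ we have $\Omega=a(a-m)^2I/n$, which gives condition 3.

Let $\mathcal T=\ker J_+\cap\ker J_-$. Since $[J_+,J_-]=2M$, this subspace lies in level $m$. It is annihilated by all $L_\nu$, and also by
$$R=J_-\big(\sigma_+^{(1)}-\sigma_+^{(2)}\big)J_+\quad\text{and}\quad R^\dagger=\big(\sigma_-^{(1)}-\sigma_-^{(2)}\big)J_-J_+ .$$
So $\mathcal T$ is a trap.

Let $\chi=|10\rangle-|01\rangle$ and $\psi_a=\chi^{\otimes a}\otimes|0\rangle^{\otimes(n-2a)}$, so that $\psi_m\in\mathcal T$. As $J_-\psi_a=0$, we have $J_-J_+\psi_a=(n-2a)\psi_a$. The permutation conjugates $R_{jk}=J_-J_+(\sigma_+^{(j)}-\sigma_+^{(k)})$ of $R$ therefore satisfy
$$R_{2a-1,2a}\,\psi_{a-1}=(n-2a)\psi_a .$$
Thus $m-1$ of them take $\psi_0$ to a nonzero multiple of $\psi_{m-1}$.

Next apply $R_{n-1,1}$ and then the conjugate $\sigma_+^{(n-1)}J_-$ of $L_3$. The vector
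$$\phi=J_+\sigma_-^{(n-1)}\psi_m=\chi^{\otimes(m-1)}\otimes(|10\rangle+|01\rangle)$$
satisfies $J_-J_+\phi=2\phi$. Hence
$$\big\langle\psi_m,\ \sigma_+^{(n-1)}J_-R_{n-1,1}\psi_{m-1}\big\rangle=2\big\langle\phi,\ (\sigma_+^{(n-1)}-\sigma_+^{(1)})\psi_{m-1}\big\rangle=2^m\ne0 .$$
The trap is reachable, and Lemma 4(b) applies. $\square$

## F Proof of Theorem 6

Put $q=\lceil n/2\rceil\ge3$. Pairing isomorphic summands of $\mathcal H$ gives an invariant subspace $\mathbb C^2\otimes\mathcal K$, on which the permutations act only through $\mathcal K$. The length of $\mathcal K$ is
$$\sum_{0\le k\le n/2}\lfloor(n-2k+1)/2\rfloor=p .$$
It has $q$ symmetric lines and $\binom q2\ge q$ summands of dimension at least two. Order these as $\mathcal K_0,\dots,\mathcal K_{p-1}$ so that the first is a line, the last is not, and no two lines are adjacent.

On $\mathcal K$, build a ladder of height $p$ as in Appendix D.2. Use $R=\sum_{a<p-1}R_a$ and omit the last operator in (10). Let $A\ne0$ be a traceless Hermitian operator on $\mathcal K_{p-1}$, so that $\mathcal PA=0$. The network has Hamiltonian
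$$\sigma_z\otimes(I+A)+I\otimes(R+R^\dagger)$$
and Lindblad operators $I\otimes L_\nu$, all extended by zero outside $\mathbb C^2\otimes\mathcal K$. Start from $|+\rangle\langle+|\otimes\rho_0$, where $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$. The blended trajectory is the periodic orbit
$$\rho_{\rm b}(t)=e^{-\imath t\sigma_z}|+\rangle\langle+|e^{\imath t\sigma_z}\otimes\rho_0 .$$

The four blocks $|x\rangle\langle y|\otimes X$ evolve independently. With $s_x=(-1)^x$, the generator of a block is that of the ladder plus
$$X\mapsto-\imath(s_x-s_y)X-\imath(s_xAX-s_yXA).$$
Lemma 4(a) gives an approximate eigenvector $\rho_0+O(1/K)$ in each block, with eigenvalue $-\imath(s_x-s_y)$ and residual $O(K^{-p})$. By Duhamel's formula, $E_K(T)\le C/K+CT/K^p$.

The two subspaces $|x\rangle\otimes\mathcal K$ are irreducible pieces, by the argument at the end of Appendix D.2. They are not isomorphic as $\mathcal B$-modules. Indeed, an isomorphism would commute with $N$ and the $U_\pi$, and so would be a nonzero scalar on each $\mathcal K_a$. It would also intertwine the two restrictions of $\Delta$, whose compressions to $\mathcal K_{p-1}$ differ by $2\imath A\ne0$.

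Apply (7) to the representation $\mathbb C^2\otimes\mathcal K$, which has length $2p$. The block $(x,y)=(0,1)$ contracts by a factor $1-cK^{-p}$ per unit time, while the same block of $\rho_{\rm b}(t)$ has constant norm. So the horizon exponent is exactly $p$.

Finally, apply the decomposition of Appendix B to this block alone. The vector $|0\rangle\langle1|\otimes\rho_0$ is an eigenvector of $\bar{\mathcal L}$ with eigenvalue $-2\imath$, so it has a component in some $M_k$ with $\omega_k(0)=-2$ and $r_k\ge1$. The contraction gives $r_k\le p$, and the error bound gives $r_k\ge\mu_k\ge p$. The eigenvalues of $M_k$ therefore tend to $-2\imath$ and have decay rates of exact order $K^{-p}$. $\square$
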